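# Information-Theoretic Secure Aggregation over General Graphs: A Cut-Rank Bound and Exact Rates under Local Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological secure aggregation (TSA), every user broadcasts once and must learn the sum of its neighbors' inputs and nothing more. The optimal rates are known for rings, prisms and complete graphs. We consider connected graphs $G$ of minimum degree at least two and maximum degree $\Delta$, over any finite field, and prove three results.

(i) Every such graph admits communication rate $1$, individual key rate $1+\delta(G)$ and source key rate $\Delta+\delta(G)$. Here $\delta(G)\le1$ is given by a cut-rank formula that is computable in polynomial time.

(ii) The excess $\delta(G)$ can be removed entirely, which determines the optimal rate region, if small vertex sets satisfy two cut-rank inequalities. No regularity, symmetry, girth or global expansion is required. The result covers all large tori of dimension at least two with any fixed connection pattern, and almost all regular graphs of any fixed degree $d\ge3$.

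(iii) The excess cannot be removed in general, even by nonlinear schemes. On ring lattices of even degree $d$ with $rd-1$ users, the optimal excess is $(1-o(1))\delta(G)$ when $1\ll r\ll d$.

## I. Introduction

Federated learning [1] trains a model from updates computed on private data, and secure aggregation [2] hides the individual updates while revealing their sum. Its information-theoretic cost has been characterized for a central server [3] and for fully connected users [4]. Individual key rates for more general linear functions are studied in [5].

Zhang et al. [6] introduced TSA, in which the users are the vertices of a graph and each wants its own neighborhood sum. For $d$-regular graphs, they showed that the communication, individual key and source key rates are at least $(1,1,d)$. They attained this point on rings, prisms and complete graphs by drawing the keys from the kernel of an adjacency matrix with a modified diagonal. They asked which regular networks can or cannot attain it, and what the optimal rates are for arbitrary topologies. A follow-up [7] treats rings with pairwise keys.

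We address both questions through the cut-rank function [8]. We first give a scheme for general graphs in which users store some spare key symbols. We then show that, under a local condition, the spare symbols can be reused as masks for further inputs, so that they cost nothing. Finally, we prove that spare symbols are unavoidable on some regular graphs, in asymptotically the amount that the first scheme uses.

The first scheme rests on the rank formula for mixed matrices [9]–[11], and the resulting bound resembles the cut-set formula for linear deterministic networks [12]. The reuse of spare symbols is analogous to lifting sections through an extension of vector bundles [13], although no result of that theory is needed. The converse adapts zero forcing [14] to entropies.

*Notation.* $A[I,J]$ is the submatrix of $A$ with rows $I$ and columns $J$. We write $x_I=(x_i)_{i\in I}$ and $e(I)=\sum_{v\in I}e_v$. The algebraic closure of $\mathbb F_q$ is $\mathbb F$. A *generic* choice over $\mathbb F$ is one outside a proper Zariski-closed set, so finitely many generic requirements can be met together. Entropies are in $q$-ary units.

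## II. Problem Formulation

Let $G$ be a connected graph on a set $V$ of $K$ users. User $k$ has neighbor set $N_k$, closed neighborhood $N[k]=N_k\cup\{k\}$ and degree $d_k\ge2$. Put $\Delta=\max_kd_k$.

The inputs $W_k$ are independent and uniform on $\mathbb F_q^L$. Each user holds a key $Z_k$, which is a function of a source key $Z_\Sigma$ independent of the inputs.

**Communication protocol.** User $k$ broadcasts to its neighbors a message $X_k$, which is a function of $(W_k,Z_k)$.

**Goal.** User $k$ wants $S_k=\sum_{i\in N_k}a_{ki}W_i$, where the weights $a_{ki}\in\mathbb F_q$ are given and nonzero:
$$H(S_k\mid X_{N_k},W_k,Z_k)=0.\tag{1}$$
The model of [6] has unit weights. Let $A=(a_{ki})$, with $a_{ki}=0$ for $i\notin N_k$.

**Security model.** Each user learns nothing further:
$$I(X_{N_k};W_{N_k}\mid S_k,W_k,Z_k)=0.\tag{2}$$

The rates $R_X,R_Z,R_{Z_\Sigma}$ are the lengths of $X_k,Z_k,Z_\Sigma$ divided by $L$. The optimal region $\mathcal R^*$ is the closure of the set of achievable triples, and $R_Z^*,R_{Z_\Sigma}^*$ are its smallest key rates. We call $G$ *extremal* if
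$$\mathcal R^*=\{(R_X,R_Z,R_{Z_\Sigma}):R_X\ge1,\ R_Z\ge1,\ R_{Z_\Sigma}\ge\Delta\}.\tag{3}$$

The *cut-rank* of $U\subseteq V$ is $\rho(U)=\operatorname{rank}A[U,V\setminus U]$. Every nonzero row of this submatrix has a nonzero entry in some column of a column basis, and the same holds with rows and columns exchanged. Hence
$$A[U,V\setminus U]\text{ has at most }\Delta\rho(U)\text{ nonzero rows and at most }\Delta\rho(U)\text{ nonzero columns.}\tag{4}$$

## III. Main Result

For $I\subseteq V\setminus\{k\}$, define
$$\operatorname{def}_k(I)=|I\cap N_k|-\operatorname{rank}A[I,\,V\setminus(I\cup N[k])],\qquad \delta(G)=\max_{k}\ \max_{\emptyset\ne I\subseteq V\setminus\{k\}}\frac{\operatorname{def}_k(I)}{|I|}.$$
Clearly $\delta(G)\le1$. Taking $I=V\setminus\{k\}$ gives $\delta(G)\ge\Delta/(K-1)$.

**Theorem 1.** *The triple $(1,\,1+\delta(G),\,\Delta+\delta(G))$ is achievable. Every achievable triple satisfies $R_X\ge1$, $R_Z\ge1$ and $R_{Z_\Sigma}\ge\Delta$.*

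The central result closes this gap under a local hypothesis.

**Theorem 2.** *Let $s$ be a positive integer and $s^*=4\Delta^4s^3$. Suppose that every $U\subseteq V$ with $|U|\le s^*$ satisfies*

- **(C1)** *$\rho(U)\ge d_k$ whenever $N[k]\subseteq U$;*
- **(C2)** *$\rho(U)>\Delta$ whenever $|U|\ge s$.*

*Then $G$ is extremal, and $(1,1,\Delta)$ is attained exactly by a linear scheme of finite block length.*

**Corollary 1.** *The following graphs are extremal for every $q$ and all nonzero weights.*

*(a) The Cayley graph of $\mathbb Z_N^\nu$ with connection set $\Omega$, where $\nu\ge2$, $\Omega\subset\mathbb Z^\nu\setminus\{0\}$ is a finite symmetric generating set, and $N\ge N_0(\Omega)$.*

*(b) Every connected graph with degrees between $3$ and $\Delta$ in which no connected subgraph on at most $g(\Delta)$ vertices has more edges than vertices, for a suitable polynomial $g$.*

For fixed $d\ge3$, a uniformly random $d$-regular graph satisfies (b) with probability tending to one [15].

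For even $d$, the *ring lattice* of degree $d$ joins each element of $\mathbb Z_K$ to the $d/2$ nearest elements on either side.

**Theorem 3.** *Let $d$ be even and $r\ge2$. For the ring lattice of degree $d$ with $K=rd-1$ users and unit weights,*
$$\frac{d-2r-2}{K}\ \le\ R_Z^*-1\ \le\ \delta(G)\ \le\ \frac d{K-d},$$
*and the same bounds hold for $R_{Z_\Sigma}^*-d$. In particular, $G$ is not extremal when $d>2r+2$. If $r\to\infty$ and $r/d\to0$, both excesses equal $(1-o(1))\delta(G)$.*

Section IV verifies the conditions for these families. Achievability is proved in Section V and the converse in Section VI. We note four implications.

*1) Source key efficiency.* The optimal source key rate always lies between $\Delta$ and $\Delta+1$. Thus the independence from network size observed in [6] holds, to within one symbol, on every network considered here.

*2) Computability.* By the rank inequality for submatrices [10], $I\mapsto\theta|I|-\operatorname{def}_k(I)$ is submodular. Testing the $O(K^2)$ possible values $\theta$ of $\delta(G)$ by submodular minimization [16] takes polynomial time. The hypotheses of Theorem 2 involve only sets whose size is bounded in terms of $\Delta$ and $s$.

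*3) Connection to the one-shot framework.* The framework of [6] uses unit weights, $L=1$ and a key matrix with rows $h_v$ satisfying $\alpha_kh_k+\sum_{i\in N_k}h_i=0$. It fails whenever $G$ has a bridge $uv$. To see this, take the exterior product of the $k$th equation with $h_k$ and sum over one side of the bridge. The internal edges cancel, leaving $h_u\wedge h_v=0$, so one endpoint can unmask the other. Corollary 1(b) includes cubic graphs with bridges. The kernel condition of [6] is therefore not necessary once block coding is allowed.

*4) Scope.* These results do not determine $\mathcal R^*$ for every graph. The conditions of Theorem 2 are not necessary: long rings violate (C2), yet are extremal over the fields used in [6].

## IV. Motivating Examples

**Example 1 (Ring lattice).** If $d+1$ divides $K$, keys of period $d+1$ that sum to zero over a period attain $(1,1,d)$. For general $K$, we bound $\delta(G)$.

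Put $t=d/2$. Fix $k$ and a window $J$ of $d$ consecutive users that avoids $k$. The users outside $J\cup\{k\}$ are $k+1,\dots,k+a$ and $k-1,\dots,k-b$, where $a+b=K-d-1$. Pair row $k\pm j$ with column $k\pm(t+j)$. This makes $A[V\setminus(J\cup\{k\}),V\setminus N[k]]$ triangular with nonzero diagonal.

Thus, for $I\not\ni k$, the rows $I\setminus J$ are independent on the columns $V\setminus N[k]$, and
$$|I\setminus J|\le\operatorname{rank}A[I,V\setminus(I\cup N[k])]+|I\setminus N_k|.$$
Equivalently, $\operatorname{def}_k(I)\le|I\cap J|$. Each user lies in at most $d$ of the $K-d$ windows, so averaging gives $\delta(G)\le d/(K-d)$. ◊

The next two examples prove Corollary 1 from Theorem 2. Both use the following test.

**(T)** For every $k$ and every nonempty $I\subseteq V\setminus\{k\}$ with $|I|\le s^*$, some vertex outside $N[k]$ has exactly one neighbor in $I$.

Suppose that (T) holds, $N[k]\subseteq U$ and $|U|\le s^*$. The rows $U\setminus\{k\}$ of $A$ are then independent on the columns $V\setminus N[k]$, because the support of a dependency would violate (T). So $|U|-1\le\rho(U)+|U|-d_k-1$, which is (C1).

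**Example 2 (Tori).** First work in $\mathbb Z^\nu$, ordered lexicographically. Take $k=0$ and $\omega=\max\Omega$. If $v=\max I>0$, then $v+\omega$ lies outside $N[0]$ and its only neighbor in $I$ is $v$. Otherwise $\min I<0$, and the symmetric argument applies. This proves (T).

Choose linearly independent $\omega_1,\omega_2\in\Omega$. A coset of $\mathbb Z\omega_1$ meets a coset of $\mathbb Z\omega_2$ in at most one point. Hence a finite set $U$ meets at least $\sqrt{|U|}$ cosets of one kind. Each of these contains a vertex of $U$ with a neighbor outside $U$. By (4), condition (C2) holds with $s=\Delta^4+1$.

For large $N$, any $s^*$ vertices of $\mathbb Z_N^\nu$, together with their neighbors and $N[k]$, avoid a long interval in each coordinate. They therefore lift to $\mathbb Z^\nu$ with the same adjacencies, and both arguments apply to the torus. ◊

**Example 3 (Locally sparse graphs).** Take $s=\Delta^3+1$ and $g(\Delta)=(\Delta+1)s^*+1$. A set $U$ of size at most $s^*$ spans at most $|U|$ edges, so at least $|U|$ edges leave it. By (4), $\rho(U)\ge|U|/\Delta^2$, which gives (C2).

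Suppose that $I$ violates (T). Take all edges meeting $I$, and add the edges from $k$ to those of its neighbors that already occur. In this subgraph, vertices of $I$ have degree at least $3$, and all other vertices except possibly $k$ have degree at least $2$.

A component meeting $I$ has average degree at most $2$. So it contains exactly one vertex $i\in I$, and it contains $k$ with degree $1$. Since (T) fails, all neighbors of $i$ must then lie in $N[k]$. Each of them contributes a different edge at $k$, a contradiction. ◊

## V. Achievable Scheme

### A. The Vector Linear Design Framework

The following lemma extends the rank conditions of [6] to blocks. For $x:V\to\mathbb F^\ell$, write $(Ax)_k=\sum_ia_{ki}x_i$.

**Lemma 1.** *Let $C$ be a linear space of functions $x:V\to\mathbb F^\ell$, and let $\epsilon_k\ge0$ be integers. Suppose that, for every $k$,*

- **[Recovery]** *$x\mapsto(x_k,(Ax)_k)$ has rank at most $\ell+\epsilon_k$ on $C$;*
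- **[Security]** *$x\mapsto x_{N[k]}$ has rank at least $d_k\ell+\epsilon_k$ on $C$.*

*Then $\big(1,\ 1+\max_k\epsilon_k/\ell,\ \max_k(d_k+\epsilon_k/\ell)\big)$ is achievable.*

*Proof.* A generic subspace of $C$ of dimension $\max_k(d_k\ell+\epsilon_k)$ satisfies both conditions. A basis of it has entries in some $\mathbb F_{q^a}$. Take $L=a\ell$ and view the inputs as elements of $\mathbb F_{q^a}^\ell$.

Let $x$ be a uniformly random $\mathbb F_{q^a}$-combination of the basis. Its coefficients form the source key. Set
$$Z_k=(x_k,(Ax)_k),\qquad X_k=W_k+x_k.$$
By [Recovery], $Z_k$ can be stored in $\ell+\epsilon_k$ symbols of $\mathbb F_{q^a}$. User $k$ obtains $S_k$ as $\sum_ia_{ki}X_i-(Ax)_k$.

Fix $j\in N_k$. The key $Z_k$ and the $(d_k-1)\ell$ symbols $x_{N_k\setminus\{j\}}$ determine $x_{N[k]}$. The two rank conditions therefore force these symbols to be uniform and independent of $Z_k$. So $X_{N_k\setminus\{j\}}$ is independent of $(W_V,Z_k)$. The remaining message $X_j$ is a function of $X_{N_k\setminus\{j\}}$, $S_k$ and $Z_k$. This proves (2). ∎

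### B. Generic Keys: Achievability in Theorem 1

Fix integers $m\ge1$ and $0\le e_v\le m$. For matrices $\alpha_v\in\mathbb F^{m\times m}$ and $\Gamma_v\in\mathbb F^{m\times e_v}$, let $\mathcal H$ be the space of pairs $(x,y)$, with $x_v\in\mathbb F^m$ and $y_v\in\mathbb F^{e_v}$, such that
$$(Ax)_v+\alpha_vx_v=\Gamma_vy_v\qquad\text{for all }v.\tag{5}$$
The entries of $y_v$ are the *spare symbols* of user $v$. Let $f(T)$ be the rank of $(x,y)\mapsto x_T$ on $\mathcal H$.

For generic $\alpha$, all principal block submatrices of $M=A\otimes I_m+\operatorname{diag}(\alpha_v)$ are invertible. In particular, $y$ is arbitrary and determines $x$.

**Lemma 2.** *For generic $\alpha,\Gamma$ and every $T\subseteq V$,*
$$f(T)=\min_{I\subseteq V}\big\{m\operatorname{rank}A[I,V\setminus(I\cup T)]+m|T\setminus I|+e(I)\big\}.\tag{6}$$

*Proof.* We use the following theorem [9]–[11]. Suppose that each entry of a matrix $P$ is a field element or an indeterminate, and no indeterminate occurs twice. Then $\operatorname{rank}P$ is the minimum, over possibly empty submatrices $Q$ containing no indeterminate, of
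$$\operatorname{rank}Q+\#\{\text{rows and columns of }P\text{ outside }Q\}.\tag{7}$$

Let $P$ be $[M\mid-\operatorname{diag}(\Gamma_v)]$ with the columns of $x_T$ deleted. Its kernel is the subspace of $\mathcal H$ on which $x_T=0$. Since $\dim\mathcal H=e(V)$, we get $f(T)=\operatorname{rank}P-m(K-|T|)$.

Given $Q$, let $I$ be the set of users that own a row of $Q$. Then $Q$ contains no column belonging to $I$. Enlarging $Q$ never increases (7), so we may take all rows belonging to $I$ and all columns not belonging to $I$. This submatrix contains no indeterminate, and (7) becomes
$$m\operatorname{rank}A[I,V\setminus(I\cup T)]+m(K-|I|)+m|I\setminus T|+e(I).$$
Subtracting $m(K-|T|)$ gives (6). ∎

When $T=N[k]$, adding $k$ to $I$ changes the expression in (6) by $e_k-m\le0$. We may thus assume that the minimizer contains $k$, and we obtain
$$f(N[k])=md_k+e_k+\min_{I\not\ni k}\{e(I)-m\operatorname{def}_k(I)\}\ \le\ md_k+e_k.\tag{8}$$

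Choose $m$ so that $m\delta(G)$ is an integer, and put $e_v=m\delta(G)$ for all $v$. The minimum in (8) is then zero, which gives [Security] with $\ell=m$ and $\epsilon_k=e_k$. Equation (5) gives [Recovery]. Lemma 1 now proves achievability in Theorem 1.

We record a further consequence of (6). For $U=I\cup T$, we have $\rho(U)\le\operatorname{rank}A[I,V\setminus U]+|T\setminus I|$. Hence
$$f(T)\ge\varphi(T):=\min_{U\supseteq T}\{m\rho(U)+e(U\setminus T)\},\qquad f(N[k])\ge e_k+\varphi(N[k]).\tag{9}$$

### C. Reusing the Spare Symbols: Achievability in Theorem 2

We give one spare symbol to each user in a sparse set of *roots*. We then add one more input coordinate, in which each root builds its mask from symbols it already stores. The root must also know the sum of its neighbors' new masks. A small connected *cell* of users around it arranges this, and (C2) ensures that the cell jointly knows enough to do so.

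Condition (C1), applied to $U=V$, shows that $K>s^*$. Since $\rho(N[k])\le d_k$, condition (C2) shows that $s\ge\Delta+2\ge4$. Put
$$m=\Delta(s+1),\qquad n=\Delta(m+1)=(\Delta+1)m-s\Delta.\tag{10}$$

**Cells and roots.** Choose a maximal family of connected $s$-vertex sets that are pairwise disjoint and have no edges between them. These are the cells. Choose one root $b$ in each cell, call that cell $P_b$, and let $B$ be the set of roots.

**Lemma 3.** *If $|U|>s^*$ and $\rho(U)\le\Delta$, then $|U\cap B|\ge(\Delta+1)m+s$.*

*Proof.* Let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$. By (4), $|\partial U|\le\Delta^2$. Suppose that $c$ cells meet $U\cup\partial U$. Each lies inside $U$ or meets $\partial U$. If the lemma fails, then
$$c\le\Delta^2+(\Delta+1)m+s\le\tfrac52\Delta^2s.$$

Let $R$ consist of $\partial U$ and the vertices of $U$ that lie in or are adjacent to a cell. Then $|R|\le\Delta^2+cs(\Delta+1)\le4\Delta^3s^2$.

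By maximality of the family, every component of $G[U\setminus R]$ has fewer than $s$ vertices. Since $G$ is connected, each component has a neighbor in $R$. Thus $|U|\le|R|+|R|\Delta(s-1)\le s^*$, a contradiction. ∎

Set $e_v=1$ on $B$ and $e_v=0$ elsewhere. Fix generic $\alpha,\Gamma$, so that Lemma 2 holds for $\mathcal H$ and for every system obtained by setting some spare symbols to zero.

Lemma 3 handles the large sets in (9). For $|T|\le s$ and $p\le\Delta+1$, it gives
$$\rho(U)\ge p\text{ for all }U\supseteq T\text{ with }|U|\le s^*\quad\Longrightarrow\quad\varphi(T)\ge pm.\tag{11}$$
With (8), (C1) and (C2), this yields
$$f(N[k])=md_k+e_k,\qquad f(P_b)\ge(\Delta+1)m.\tag{12}$$

For $\beta\in\mathbb F^V$, put $A_\beta=A+\operatorname{diag}(\beta)$. The next lemma says that the cells can control all roots simultaneously.

**Lemma 4.** *Let $\mathcal F_v$, $v\in V$, be subspaces of a finite-dimensional space $\mathcal F$ such that $\sum_{v\in P_b}\mathcal F_v=\mathcal F$ for every root $b$. For generic $\beta$, the map*
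$$\bigoplus_v\mathcal F_v\to\mathcal F^B,\qquad c\mapsto(A_\beta^{-1}c)_B$$
*is surjective.*

*Proof.* Let $\tau=\operatorname{diag}(1/\beta_v)$, so that $A_\beta^{-1}=(I_K+\tau A)^{-1}\tau$. Surjectivity is the nonvanishing of a minor that is rational in $\tau$. It suffices to verify it at one diagonal $\tau$ with $I_K+\tau A$ invertible, and zero entries are allowed.

Set $\tau_v=0$ outside the cells. Since cells are nonadjacent, the output at $b$ is $\sum_{v\in P_b}g_{bv}c_v$, where $g=A_\beta[P_b,P_b]^{-1}$.

Each $g_{bv}$ is a nonzero rational function. Indeed, set $\tau$ to zero also outside a shortest path from $b$ to $v$ in $P_b$. Then $g_{bv}$ is the corner entry of the inverse of a tridiagonal matrix. Up to sign, it is a product of nonzero weights divided by the determinant.

For generic values on the cells, all $g_{bv}$ are therefore nonzero. As the cells are disjoint, the outputs range independently over $\mathcal F$. ∎

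**Secret key design.** Take $h=(h^1,\dots,h^n)\in\mathcal H^n$, with $h^j=(x^j,y^j)$. Let $h_v$ be the $(m+e_v)\times n$ matrix whose $j$th column is $(x_v^j,y_v^j)$, and let $E_v\subseteq\mathbb F^n$ be its row space. Thus $E_v$ describes what user $v$ knows about $n$ source symbols.

An *extension* of $(h,\beta)$ is a family of row vectors $u_v=(u_v^1,\dots,u_v^n)$ such that
$$(A_\beta u)_v\in E_v\quad(v\in V),\qquad u_b\in E_b\quad(b\in B).\tag{13}$$
Let $C$ be spanned by the $n$ functions $v\mapsto(x_v^j,u_v^j)\in\mathbb F^{m+1}$. We will apply Lemma 1 with $\ell=m+1$ and all $\epsilon_k=0$.

**Proof of recovery.** By (5) and (13), the rows describing $x_k$, $(Ax)_k$, $u_k$ and $(Au)_k$ all lie in $E_k+\mathbb Fu_k$. If $k\notin B$, then $\dim E_k\le m$. If $k\in B$, then $u_k\in E_k$ and $\dim E_k\le m+1$. In both cases the rank is at most $m+1$.

**Proof of security.** We first reduce to a single user. For invertible $A_\beta$, extensions are obtained from row vectors $\lambda_v$ and $\mu_b$ by solving
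$$u=A_\beta^{-1}(\lambda_vh_v)_{v\in V},\qquad u_b=\mu_bh_b\quad(b\in B).$$
This is a homogeneous system of $n|B|$ linear equations in $(\lambda,\mu)$. Call $(h,\beta)$ *admissible* if $A_\beta$ is invertible and these equations are independent.

Admissible pairs form a Zariski-open subset of $\mathcal H^n\times\mathbb F^V$. The solutions $(h,\beta,\lambda,\mu)$ over this subset form a vector bundle, and hence an irreducible variety. For each $k$, [Security] is an open condition on this variety. Finitely many nonempty open subsets of an irreducible variety intersect. It is therefore enough to find, **for each $k$ separately**, an admissible pair with an extension satisfying [Security] at $k$.

Fix $k$. Let $Y$ be inclusion-maximal subject to
$$N[k]\subseteq Y,\qquad|Y|\le s^*,\qquad\rho(Y)=d_k.$$
The set $N[k]$ qualifies by (C1), so $Y$ exists. By (C2), $|Y|<s$, so every cell has a vertex outside $Y$. Put $B'=(B\cap Y)\setminus\{k\}$ and $D=d_k-e_k$.

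*Step 1: local solutions for the new coordinate.* For generic $\beta$, let
$$\mathcal W=\{w\in\mathbb F^V:(A_\beta w)_v=0\text{ for all }v\in Y\}.$$
Since $A_\beta[Y,Y]$ is invertible, the restriction of $\mathcal W$ to $Y$ has dimension at most $\rho(Y)=d_k$.

Now apply (9) to the scalar system with one spare symbol at every vertex outside $Y$. It shows that the restriction of $\mathcal W$ to $N[k]$ has dimension at least
$$\min_{U\supseteq N[k]}\{\rho(U)+|U\setminus Y|\}\ \ge\ \min_{U\supseteq N[k]}\rho(U\cap Y)\ \ge\ d_k.$$
Both restrictions thus have dimension $d_k$, and $w_{N[k]}$ determines $w_Y$.

Apply Lemma 4 with $\mathcal F_v=0$ on $Y$ and $\mathcal F_v=\mathbb F$ elsewhere. It shows that the evaluations $w\mapsto w_b$, for $b\in B\cap Y$, are independent on $\mathcal W$. In particular $|B'|\le D$, and we fix an injection $\iota:B'\to\{1,\dots,D\}$.

Complete these evaluations to a basis of the dual of $\mathcal W|_Y$, and take the dual basis. If $k\in B$, discard the element dual to evaluation at $k$. For generic $\beta$, this gives $w^1,\dots,w^D\in\mathcal W$ that are independent on $N[k]$ and satisfy
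$$w_b^j=\mathbf 1\{j=\iota(b)\}\quad(b\in B'),\qquad w_k^j=0\ \text{ if }k\in B.\tag{14}$$
The prescribed values in (14) do not depend on $\beta$. We can therefore choose $h$ before fixing $\beta$.

*Step 2: choice of $h$.* Set the spare symbols at $B'$ to zero. Since $|Y|<s$, each large set in Lemma 3 still has at least $(\Delta+1)m$ roots outside $Y$. By (8) and (9), the rank on $N[k]$ remains $md_k+e_k$. So every element of $\mathcal H$ has the same $x_{N[k]}$ as some element with $y_{B'}=0$.

Since $y$ is arbitrary, subtraction gives $h^1,\dots,h^D\in\mathcal H$ with
$$x^j_{N[k]}=0,\qquad y_b^j=\mathbf 1\{j=\iota(b)\}\quad(b\in B').\tag{15}$$

Let $\mathcal H_0\subseteq\mathcal H$ be defined by $x_Y=0$ and $y_Y=0$. Since $M[Y,Y]$ is invertible, $x_Y$ is determined by $y_Y$ and $A[Y,V\setminus Y]x_{V\setminus Y}$. Hence $\mathcal H_0$ has codimension at most $md_k+s$.

For $v\notin Y$, condition (C1), the maximality of $Y$ and (11) give $f(Y\cup\{v\})\ge(d_k+1)m$. Thus $x_v$ has rank at least $m-s\ge D$ on $\mathcal H_0$. Add generic elements of $\mathcal H_0$ to $h^1,\dots,h^D$. This preserves (15) and ensures that
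$$x_v^1,\dots,x_v^D\text{ are linearly independent for every }v\notin Y.\tag{16}$$
Finally, choose $h^{D+1},\dots,h^n$ generically in $\mathcal H$.

*Step 3: what the cells know.* Let $\pi:\mathbb F^n\to\mathbb F^D$ be the projection onto the first $D$ coordinates. Put $\mathcal F=\ker\pi$ and $\mathcal F_v=E_v\cap\mathcal F$. By (16), $\pi E_v=\mathbb F^D$ for $v\notin Y$. We claim that, for every root $b$,
$$\sum_{v\in P_b}\mathcal F_v=\mathcal F,\qquad\sum_{v\in P_b}E_v=\mathbb F^n.\tag{17}$$

Consider the functionals $\sum_{v\in P_b}\xi_vx_v$ on $\mathcal H$, where each row vector $\xi_v$ annihilates $x_v^1,\dots,x_v^D$. By (12) and (10), they form a space of dimension at least
$$f(P_b)-sD\ge(\Delta+1)m-s\Delta=n.$$
They vanish on $h^1,\dots,h^D$. Their values on the generic elements $h^{D+1},\dots,h^n$ fill $\mathbb F^{n-D}$. Each resulting vector of $n$ values lies in $\sum_{v\in P_b}\mathcal F_v$, which proves the first identity. The second follows because $P_b$ has a vertex outside $Y$.

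Now fix $\beta$ generically, so that Step 1 applies and Lemma 4 holds for both families in (17). The second family shows that $(h,\beta)$ is admissible.

*Step 4: the extension.* Write $w_v=(w_v^1,\dots,w_v^D)$. For each $v$, choose $c_v\in E_v$ with $\pi c_v=(A_\beta w)_v$. Outside $Y$ this is possible because $\pi E_v=\mathbb F^D$, and on $Y$ we take $c_v=0$.

For each root $b$, choose $\gamma_b\in E_b$ with $\pi\gamma_b=w_b$. Outside $Y$ this is possible for the same reason. For $b\in B'$, take the row $(y_b^1,\dots,y_b^n)$, using (14) and (15). For $b=k$, take zero.

All the differences $\gamma_b-(A_\beta^{-1}c)_b$ lie in $\mathcal F$. By Lemma 4, they equal $(A_\beta^{-1}c')_b$ for some $c'\in\bigoplus_v\mathcal F_v$. Then $u=A_\beta^{-1}(c+c')$ satisfies (13), and $\pi u_v=w_v$ for every $v$.

*Step 5: the rank at $k$.* Restrict the $n$ functions $(x^j,u^j)$ to $N[k]$. The first $D$ have zero $x$-part and independent $u$-parts. The other $n-D$ have generic $x$-parts. Since $n-D\ge md_k+e_k$, these $x$-parts have rank $md_k+e_k$ by (12). The total rank is at least
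$$D+md_k+e_k=d_k(m+1),$$
which is [Security] at $k$.

Lemma 1 now gives the triple $(1,1,\Delta)$. Together with the lower bounds below, this proves Theorem 2. ∎

## VI. Converse

Consider any scheme, linear or not, and write $W=W_V$ and $X=X_V$.

### A. Proof of $R_X\ge1$, $R_Z\ge1$ and $R_{Z_\Sigma}\ge\Delta$

These bounds follow the arguments of [3], [6]. We include the details because the intermediate inequalities are needed afterwards.

Fix all keys and all inputs except $W_k$. Recovery at a neighbor of $k$ shows that $W_k\mapsto X_k$ is injective. Given the keys, the messages are therefore independent, each of entropy $L$. Hence $H(X_k)\ge L$ and $H(X_{N_k}\mid W_k,Z_k)\ge d_kL$. By (2) and the independence of the inputs outside $N[k]$,
$$H(X_{N_k}\mid W,Z_k)=H(X_{N_k}\mid S_k,W_k,Z_k)\ge(d_k-1)L.\tag{18}$$

Let $i\in N_k$. Since $d_i\ge2$, the input $W_k$ is independent of $(S_i,W_i,Z_i)$. Security at $i$ then gives $I(X_k;W_k)=0$. Consequently,
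$$H(Z_k)\ge H(X_k\mid W)=H(X_k)\ge L.\tag{19}$$
Combining (18) and (19) by the chain rule gives
$$H(Z_\Sigma)\ge H(Z_k)+(d_k-1)L\ge d_kL,\qquad H(X\mid W)\ge d_kL.\tag{20}$$
Taking $d_k=\Delta$ completes the proof of Theorem 1. ∎

### B. Proof of Theorem 3

Once the messages are given, a user's input and key determine its neighborhood sum. This lets us apply zero forcing to the inputs, without assuming any structure in the keys.

**Lemma 5.** *Suppose that the users can be ordered as $v_1,\dots,v_K$ so that, for every $j>z$, the input $W_{v_j}$ is a function of $(W_{v_i},S_{v_i})_{i<j}$. Then*
$$\sum_k\big(H(Z_k)-L\big)\ge(\Delta-z)L.$$

*Proof.* By (1) and the independence of $X_k$ and $W_k$,
$$H(S_k\mid W_k,X)\le H(Z_k\mid W_k,X_k)=H(Z_k)-H(X_k).$$
Reveal $W_{v_1},S_{v_1},W_{v_2},S_{v_2},\dots$ in turn. Only the first $z$ inputs contribute entropy, so
$$H(W\mid X)\le zL+\sum_k\big(H(Z_k)-H(X_k)\big).$$
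On the other hand, (20) gives
$$H(W\mid X)=KL-H(X)+H(X\mid W)\ge KL-\sum_kH(X_k)+\Delta L.$$
The message entropies cancel when the two bounds are compared. ∎

For the ring lattice, put $t=d/2$. Subtracting the sums over two consecutive closed neighborhoods gives
$$W_{k+t+1}=W_{k-t}+(W_{k+1}+S_{k+1})-(W_k+S_k).\tag{21}$$
Since $2rt=K+1$, the elements $v_j=jt$, for $1\le j\le K$, enumerate $\mathbb Z_K$. If $k=v_j$, then
$$k-t=v_{j-1},\qquad k+1=v_{j+2r},\qquad k+t+1=v_{j+2r+1}.$$
So (21) verifies the hypothesis of Lemma 5 with $z=2r+2$. Some user therefore has
$$H(Z_k)\ge\Big(1+\frac{d-2r-2}{K}\Big)L.$$
This is the lower bound on $R_Z^*$, and (20) gives the lower bound on $R_{Z_\Sigma}^*$. The upper bounds follow from Theorem 1 and Example 1. When $r\to\infty$ and $r/d\to0$, the lower and upper bounds are both $(1+o(1))/r$. ∎

## VII. Conclusion

On connected graphs of minimum degree at least two, the key rates of TSA exceed their extremal values by at most the cut-rank parameter $\delta(G)$. This bound is asymptotically tight on a family of ring lattices. When small sets satisfy (C1) and (C2), the excess is zero and the optimal rate region is determined, regardless of the global shape of the network.

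Two questions remain open here. The first is whether (C1) alone, imposed on sets of size polynomial in $\Delta$, implies that a graph is extremal. The second is whether $\delta(G)$ is asymptotically tight on dense random graphs.
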